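# The Optimal Rate Exponent for Label-Free Learning with Biobank Data under an Unknown Liability Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Biobank studies often observe a disease only through error-prone surrogates in electronic health records (EHR). A genetic risk score can replace the missing labels if the surrogates are independent of it given the disease. However, when the risk function and the joint law of the surrogates are both unrestricted, neither the risk model nor the accuracy of the surrogates is identified in general. We determine what can be learned under a liability threshold model with a Gaussian unmeasured genetic component and an unknown log-concave environment. The surrogates may be arbitrarily dependent.

Given the law of the score and a lower bound on the unmeasured genetic variance, we construct finite-sample confidence intervals for the logistic risk coefficients, the prevalence, and the accuracy of a phenotyping score. When the score and the environment are Gaussian, their length is at most $N^{-\gamma+o(1)}$. Here $\gamma<1/2$ is an explicit function of the heritability and the variance explained by the score. No uniformly valid interval for a nondegenerate target has a better exponent, provided the surrogate laws in cases and controls have finite $\chi^2$ divergences. The same exponent is minimax over environments with Gaussian-bounded tails, and one estimator attains it without knowing either variance. For a bounded score and positive unmeasured genetic variance, the optimal rate is instead $N^{-\{\theta_0+o(1)\}/\log\log N}$, with $\theta_0$ explicit.

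**Keywords**: EHR linked biobank data; Surrogates; Liability threshold model; Identification at infinity; Honest inference; Minimax rate.

## 1 Introduction

### 1.1 Background

EHR linked biobanks hold genotypes for many patients, but rarely their true disease status. The available outcomes are billing codes, laboratory values and occasional chart reviews, all of which can be wrong. Investigators nevertheless need to fit genetic risk models and to validate phenotyping scores.

Hong, Liao and Cai (2019) used genetic markers for both tasks under parametric models. Liu, Wang and Hong (2024) set a more demanding goal. Their TUBE method is designed to remain valid when the logistic risk model is wrong and the surrogates are dependent. We ask how accurately any method can meet that goal.

### 1.2 Problem setup

Let $Y\in\{0,1\}$ be the unobserved disease status. Let $G$ be a genetic risk score with a known density, mean zero and variance one. Let $X$, with values in any measurable space, collect all surrogates, including any noisy chart review label. We observe $N$ independent copies of $(X,G)$. As in Liu et al. (2024), we assume
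$$X\perp G\mid Y. \tag{1}$$
Write $\pi(t)=\Pr(Y=1\mid G=t)$, and let $F_y$ be the law of $X$ given $Y=y$. We fix one summary $S=S(X)\in[0,1]$ that is larger on average among cases:
$$a=E(S\mid Y=0)<b=E(S\mid Y=1).$$
Nothing else is assumed about $F_0$ and $F_1$.

The target $\vartheta$ is any one of the following:

- a coordinate of $\bar\beta=(\bar\beta_0,\bar\beta_1)$, the population logistic regression coefficient of $Y$ on $\mathbf G=(1,G)^{\mathsf T}$, where the logistic model may be wrong;
- the prevalence $\mu=EY$;
- the true or false positive rate (TPR, FPR) of a fixed phenotyping score $\alpha(X)$ at a fixed cutoff;
- the area under the ROC curve (AUC) of $\alpha(X)$, with ties counted as one half.

Condition (1) does not identify these targets. If $G$ is bounded and $\pi$ is continuous with values in $(0,1)$, then for small $\delta_0,\delta_1\ge0$ the model
$$\tilde\pi=\frac{\pi-\delta_0}{1-\delta_0-\delta_1},\qquad \tilde F_0=F_0+\delta_0(F_1-F_0),\qquad \tilde F_1=F_1-\delta_1(F_1-F_0) \tag{2}$$
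gives the same law of $(X,G)$; see Henry, Kitamura and Salanié (2014). The population composite likelihood of TUBE is constant along (2). Hence the strong concavity assumed in its root-$n$ theory fails when $\pi$ is unrestricted, and some further structure is needed.

We take that structure from the liability threshold model (Falconer, 1965):
$$Y=I(G+\sigma Z\ge U),\qquad Z\sim N(0,1),\qquad G,Z,U\text{ independent}. \tag{3}$$
The term $\sigma Z$ is the genetic liability missed by the score. Its normality is the infinitesimal model of quantitative genetics (Barton, Etheridge and Véber, 2017). The variable $U$ is the threshold minus the environmental liability, and we call it the environment. Its law is unknown.

Fix $L\ge1$. Let $\mathcal U_L$ be the set of densities $f$ satisfying $f\le\bar f\le Lf$ for some log-concave function $\bar f$. Thus $\mathcal U_1$ is the log-concave class, and $L>1$ also permits multimodal environments. For $\sigma\ge0$, let $\mathcal P(\sigma)$ be the set of laws that satisfy (1), $a<b$, and (3) with the density of $U$ in $\mathcal U_L$.

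**Remark 1.** The class $\mathcal U_L$ is closed under Gaussian convolution, so $\mathcal P(\sigma_2)\subset\mathcal P(\sigma_1)$ for $\sigma_1<\sigma_2$. Therefore $\sigma$ need only be a lower bound. The choice $\sigma=0$ assumes nothing about unmeasured genetics. It includes the probit, logit and complementary log-log links.

### 1.3 Related literature and our contribution

Root-$N$ inference without gold-standard labels usually relies on one of three assumptions:

- a known link (Hausman, Abrevaya and Scott-Morton, 1998; Hong et al., 2019);
- three conditionally independent measurements (Hall and Zhou, 2003; Zhou and Tchetgen Tchetgen, 2024; Egami and Shin, 2026);
- a region of the sample space that belongs to one class only (Scott, 2015).

Closest to our work is the literature that identifies error rates from extreme observations (Lewbel, 2000; Jochmans, Henry and Salanié, 2017; Reeve and Kabán, 2019). There, slow rates arise from balancing tail bias against tail variance, as in Andrews and Schafgans (1998) and Khan and Tamer (2010). Without a quantitative tail condition there is no uniform rate (Blanchard, Lee and Scott, 2010). Our exponent for $\sigma=0$ is an instance of this familiar balance. For $\sigma>0$ the risk function is analytic and can be extrapolated beyond the observed scores, which gives a different answer.

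Suppose $G$ is Gaussian and $U$ is Gaussian with variance $v$. The liability variance explained by the score and the heritability are
$$R^2=\frac1{1+\sigma^2+v},\qquad h^2=\frac{1+\sigma^2}{1+\sigma^2+v}.$$
Consider confidence intervals that are valid over all of $\mathcal P(\sigma)$. Under the conditions on the surrogates and the target in Assumption 2, we show that their optimal length at this law is $N^{-\gamma+o(1)}$, where
$$\gamma=\frac{\operatorname{artanh}\sqrt{\dfrac{h^4-R^4}{1-R^4}}}{2\operatorname{artanh}\sqrt{\dfrac{(1+R^2)(h^2-R^2)}{(1-R^2)(h^2+R^2)}}}. \tag{4}$$
At $h^2=R^2$ the formula is read as its limit $R^2/(1+R^2)$. Since $\gamma<1/2$, uniformly valid root-$N$ inference is impossible even with the added structure (3). On the other hand, polynomial rates are attainable with no parametric link and no model for the surrogates.

We call the method that attains (4) **L**ink-free **I**nference **F**rom **T**ails, or LIFT. The main difficulty is that its intervals must cover exponential-tailed environments, yet be as short at a Gaussian environment as if Gaussian tails were known. Lemma A4 resolves this by using the nonnegativity of the competing density. We also give a point estimator that adapts to $\sigma$ and $v$, and the optimal rate for bounded scores.

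Several tools are borrowed. Multiscale residual constraints come from Davies and Kovac (2001) and Dümbgen (2003). Ignatiadis and Wager (2022) project a confidence set onto functionals of a mixing law. Dümbgen, Kolesnyk and Wilke (2017) use shape constraints to control distribution tails. Hermite perturbations appear in Kim (2014), and the diagonalization of Gaussian convolution by Mehler's formula in Polyanskiy and Wu (2021). Bounding a measure through nonnegative polynomials goes back to Chebyshev, Markov and Stieltjes (Szegő, 1975). Stage II is related to estimating an unknown noise level in deconvolution (Butucea and Matias, 2005).

## 2 Three-stage link-free learning method

### 2.1 Overview of the modeling strategy

Let $f$ be the density of $U$, and put $\nu(du)=(b-a)f(u)\,du$. By (1) and (3),
$$m(t):=E(S\mid G=t)=a+\int\Phi\Big(\frac{t-u}{\sigma}\Big)\nu(du). \tag{5}$$
For $\sigma=0$ the integrand is $I(u\le t)$. Thus $a$ and $b$ are the limits of $m$ at $-\infty$ and $+\infty$.

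Stage I builds a confidence set for $m$, and hence for these two limits. Stage II selects a point estimate. Stage III converts $(a,b)$ into the targets.

### 2.2 Stage I: a multiscale confidence set

For an interval $I$, let $n_I$ be the number of scores $G_i$ in $I$. Consider all functions $\tilde m$ of the form (5), with parameters $0\le\tilde a<\tilde b\le1$ and $\tilde f\in\mathcal U_L$. Let $\mathcal C_N(\sigma)$ consist of those that satisfy
$$\Big|\sum_{i:\,G_i\in I}\{S_i-\tilde m(G_i)\}\Big|\le\sqrt{2n_I\log(N+1)}\qquad\text{for every interval }I. \tag{6}$$
By Remark 1, $\mathcal C_N(\sigma)$ shrinks as $\sigma$ increases.

### 2.3 Stage II: selecting the polygenic scale

Let $\hat\sigma$ be the largest element of $\{0,1/N,2/N,\dots,N\}$ for which $\mathcal C_N(\hat\sigma)$ is nonempty. Let $(\hat a,\hat b)$ be the limits of any member of that set. If all the sets are empty, the estimate is arbitrary. In words, we fit the model with the largest Gaussian component that the data permit.

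### 2.4 Stage III: genetic risk modeling and phenotype validation

Let $J$ indicate that $\alpha(X)$ exceeds the cutoff, and put $\rho=E(GY)$. Condition (1) gives
$$
\begin{gathered}
\mu=\frac{ES-a}{b-a},\qquad \rho=\frac{E(GS)}{b-a},\qquad E\{\mathbf G\operatorname{expit}(\bar\beta^{\mathsf T}\mathbf G)\}=(\mu,\rho)^{\mathsf T},\\
E(J\mid Y=y)=EJ+(y-\mu)\frac{E(GJ)}{\rho},\qquad
\mathrm{AUC}=\frac12+\frac{E[G_1\operatorname{sgn}\{\alpha(X_1)-\alpha(X_2)\}]}{2\rho},
\end{gathered}\tag{7}
$$
where the subscripts 1 and 2 denote independent subjects.

Hence $\vartheta=\Psi(a,b,\mathbf e)$ for a known function $\Psi$, where $\mathbf e$ lists the five observable expectations in (7). Let $\hat{\mathbf e}$ consist of the corresponding sample means and U-statistic. The LIFT estimator is $\hat\vartheta=\Psi(\hat a,\hat b,\hat{\mathbf e})$.

For a level $\varepsilon\in(0,1)$, let $\mathcal I_N(\sigma)$ be the smallest interval containing all values $\Psi(\tilde a,\tilde b,\tilde{\mathbf e})$ with
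$$\tilde m\in\mathcal C_N(\sigma),\qquad \|\tilde{\mathbf e}-\hat{\mathbf e}\|_\infty\le\{10/(\varepsilon N)\}^{1/2}.$$
If $\Psi$ is undefined at one of these arguments, take $\mathcal I_N(\sigma)=\mathbb R$.

**Theorem 1.** *For every $N\ge2$, every $\sigma\ge0$ and every law in $\mathcal P(\sigma)$, we have $\Pr\{m\in\mathcal C_N(\sigma)\}\ge1-1/N$. Whenever $\vartheta$ is defined, $\Pr\{\vartheta\in\mathcal I_N(\sigma)\}\ge1-\varepsilon-1/N$.*

## 3 Asymptotic analysis

For $\sigma>0$ and $v>0$, define
$$
\begin{gathered}
\kappa=\frac1v,\qquad A=\kappa+\frac1{\sigma^2+2},\qquad B=\kappa+\frac1{\sigma^2},\qquad \omega=\sqrt{AB},\\
\theta=\operatorname{artanh}\frac\kappa\omega,\qquad \lambda=\operatorname{artanh}\frac A\omega,\qquad \gamma(\sigma,v)=\frac{\theta}{2\lambda}.
\end{gathered}\tag{8}
$$
Set $\gamma(0,v)=1/(2+v)$. Substitution shows that $\gamma(\sigma,v)$ equals (4). Since $\kappa<A<\omega$, we have $0<\gamma<1/2$.

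The first assumption is used for upper bounds and the second for lower bounds.

**Assumption 1.** The law belongs to $\mathcal P(\sigma)$, $b-a\ge1/M$, and $f(u)\le Me^{-u^2/(2v)}$ for all $u$. We denote this class by $\mathcal P(\sigma,v,M)$.

**Assumption 2.** The law belongs to $\mathcal P(\sigma)$, and the following hold.

1. $f=e^{-V}$ with $V$ twice continuously differentiable. For some $c>0$, $ce^{-|u|/c}\le V''(u)\le1/c$ for all $u$. Also $\limsup_{|u|\to\infty}V(u)/u^2\le1/(2v)$.
2. Both $\chi^2(F_0\|F_1)$ and $\chi^2(F_1\|F_0)$ are finite.
3. The target is nondegenerate: it is the slope $\bar\beta_1$, a prevalence other than $1/2$, an AUC other than $1/2$, or a TPR or FPR at a cutoff where these two rates differ.

**Remark 2.** Part 1 holds for a normal environment with variance $v$ and any mean. It holds for a logistic environment with every $v$. Part 2 says that the surrogates are error-prone, and it allows any fixed number of them to be observed on every subject.

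We first bound the length of the interval and the error of the estimator.

**Theorem 2.** *Let $G\sim N(0,1)$, and fix $\sigma\ge0$ and $v,M,\eta>0$. With probability tending to one uniformly over $\mathcal P(\sigma,v,M)$,*
$$\operatorname{length}\{\mathcal I_N(\sigma)\}\le N^{-\gamma(\sigma,v)+\eta},\qquad |\hat\vartheta-\vartheta|\le N^{-\gamma(\sigma,v)+\eta}.$$

The interval does not use $v$ or $M$. The estimator does not use $\sigma$, $v$ or $M$.

Call a sequence of intervals *honest* if $\liminf_N\inf_{\mathcal P(\sigma)}\Pr(\vartheta\text{ is covered})\ge1-\varepsilon$. The next theorem applies to all such intervals, including those that use the whole of $X$.

**Theorem 3.** *Let $G\sim N(0,1)$, let $P$ satisfy Assumption 2, and fix $\eta>0$. There are laws $P_N\in\mathcal P(\sigma)$ with log-concave environment densities $f_N\le2f$ such that:*

- *the total variation distance between the observed samples under $P$ and $P_N$ tends to zero;*
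- *$|\vartheta(P_N)-\vartheta(P)|\ge N^{-\gamma(\sigma,v)-\eta}$ for all large $N$.*

*Consequently, every honest interval has length at least $N^{-\gamma(\sigma,v)-\eta}$ with $P$-probability at least $1-2\varepsilon-o(1)$. Every estimator errs by at least half this amount, with probability at least $1/2-o(1)$, under $P$ or under $P_N$.*

**Corollary 1.** *Let $G\sim N(0,1)$ and $\varepsilon<1/2$, and suppose parts 2 and 3 of Assumption 2 hold.*

*(a) If $U$ is normal with variance $v$, the optimal length of an honest interval is $N^{-\gamma(\sigma,v)+o(1)}$, and LIFT attains it.*

*(b) For all large $M$, the minimax rate over $\mathcal P(\sigma,v,M)$ is $N^{-\gamma(\sigma,v)+o(1)}$ in probability. The estimator $\hat\vartheta$ attains it for all $(\sigma,v)$.*

*(c) If $U$ is logistic, no honest interval has length $O_p(N^{-\eta})$ for any $\eta>0$.*

*(d) If $U$ is normal, then $|\hat\vartheta-\vartheta|=O_p(N^{-1/2+\eta})$ for every $\eta>0$.*

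Part (c) with $\sigma=0$ covers the case in which the logistic working model is exactly true. Parts (a) and (d) show that, at a probit law, the estimator is much more accurate than an honest interval can certify.

Liu et al. (2024) assume a bounded score, for which identification at infinity is unavailable. The unmeasured genetic component still identifies the targets.

**Theorem 4.** *Suppose $G$ is bounded and its density is bounded away from zero on some interval. Let $\sigma>0$ and*
$$\theta_0=\operatorname{artanh}\frac{\sigma^2}{\sigma^2+v}.$$
*Then Theorem 2 holds with $N^{-\gamma+\eta}$ replaced by $N^{-(\theta_0-\eta)/\log\log N}$. Theorem 3 holds with $N^{-\gamma-\eta}$ replaced by $N^{-(\theta_0+\eta)/\log\log N}$. If instead $\sigma=0$, the target is not identified in $\mathcal P(0)$ at any law satisfying Assumption 2.*

Finally, the score may be learned from the surrogates, with no sparsity assumption.

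**Corollary 2.** *Suppose we observe whitened genotypes $\mathbf W\sim N(0,I_d)$ with $d=o(N)$, and $G=\mathbf w^{\mathsf T}\mathbf W$ for an unknown unit vector $\mathbf w$. Assume $X\perp\mathbf W\mid Y$ and $(Z,U)\perp\mathbf W$. Let $\hat{\mathbf w}$ be the normalized sum of $S_i\mathbf W_i$ over half of the sample. Apply LIFT to the other half with the score $\hat{\mathbf w}^{\mathsf T}\mathbf W$. For the prevalence, TPR, FPR and AUC, Theorems 2 and 3 continue to hold, and the coverage is at least $1-\varepsilon-o(1)$ uniformly over $\mathcal P(\sigma,v,M)$.*

## 4 Numerical illustration

Table 1 evaluates (4). For comparison, a fully labelled sample of size $N^{2\gamma}$ has error of order $N^{-\gamma}$.

**Table 1.** The optimal exponent $\gamma$.

| $R^2$ | $h^2=R^2$ | $h^2=0.5$ | $h^2=0.8$ |
|---|---|---|---|
| 0.02 | 0.02 | 0.12 | 0.18 |
| 0.10 | 0.09 | 0.18 | 0.25 |
| 0.30 | 0.23 | 0.27 | 0.33 |

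Knowledge of the heritability matters most for weak scores. As $R^2\to0$, the exponent in the first column behaves like $R^2$. For fixed $h^2$ it behaves like $\operatorname{artanh}(h^2)/\log(1/R^2)$.

## 5 Discussion

Under model (3), a genetic score supports valid risk modeling and phenotype validation without true labels, a parametric link, or independent surrogates. The price is a slower rate. For a Gaussian score and environment, its exponent depends only on $R^2$ and $h^2$. Additional surrogates or noisy chart reviews cannot improve that exponent while part 2 of Assumption 2 holds.

There are several limitations. First, we determine exponents only. The remaining factors may matter at realistic sample sizes, and we have not studied the method by simulation. Second, the gain from $\sigma>0$ uses exact normality of the unmeasured genetic component, and all results use (1). Third, $\mathcal C_N(\sigma)$ is not convex, and we do not give an efficient algorithm for it. The upper bounds use the shape constraint through the linear inequality of Lemma A2, which suggests a linear programming relaxation.

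# Appendix

## A Standard facts and the proof of Theorem 1

Positive constants $c,C$ may change between lines. In the upper bounds they do not depend on the particular law in $\mathcal P(\sigma,v,M)$ or on the member of $\mathcal C_N(\sigma)$. We write $\phi_\sigma$ for the $N(0,\sigma^2)$ density, $\phi=\phi_1$, and a dot for differentiation in $t$.

For $\omega>0$, let $\psi_k$ be the orthonormal Hermite functions with $\psi_0\propto e^{-\omega u^2/2}$. Each is $e^{-\omega u^2/2}$ times a polynomial of degree $k$, and has the parity of $k$. Their generating function and Mehler's formula are
$$\sum_k\psi_k(u)\frac{z^k}{\sqrt{k!}}=\psi_0(u)\,e^{\sqrt{2\omega}\,uz-z^2/2}, \tag{A1}$$
$$\sum_ke^{-2sk}\psi_k(u)\psi_k(u')=\frac{\psi_0(0)^2}{\sqrt{1-e^{-4s}}}\exp\Big[-\frac\omega4\big\{(u+u')^2\tanh s+(u-u')^2\coth s\big\}\Big],\quad s>0. \tag{A2}$$
Taking $u=u'$ in (A2) gives
$$|\psi_k(u)|\le C_s\exp\{sk-\tfrac12\omega u^2\tanh s\}, \tag{A3}$$
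where $C_s$ is bounded for $s$ bounded away from zero. We also use $\|\psi_k^{(j)}\|_\infty\le C(k+1)^{j/2}$ for $j=0,1,2$, and $\|\psi_k\|_1\le C(k+1)^{1/2}$. These follow from the uniform boundedness of Hermite functions and their recurrence relations.

We use two classical facts about a polynomial $p$ of degree $n$ and an interval $I$. Markov's inequality states that $\sup_I|p'|\le2n^2|I|^{-1}\sup_I|p|$. Bernstein's lemma implies that on any fixed complex disc $|p|\le C^n\sup_I|p|$, where $C$ depends only on $I$ and the disc.

**Proof of Theorem 1.** Given the scores, the $S_i$ are independent, lie in $[0,1]$, and have means $m(G_i)$. Intervals generate at most $N(N+1)/2$ nonempty index sets. By Hoeffding's inequality, $m$ violates (6) on each with probability at most $2(N+1)^{-4}$. A union bound proves the first claim.

The identities (7) follow from
$$\Pr(X\in\cdot\mid G)=F_0+\pi(G)(F_1-F_0).$$
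For the AUC, let $H(F,F')$ be the mean of $\operatorname{sgn}\{\alpha(X)-\alpha(X')\}$ under $F\otimes F'$. This form is bilinear and antisymmetric. The numerator in (7) is therefore
$$\rho H\{F_1-F_0,\;F_0+\mu(F_1-F_0)\}=\rho H(F_1,F_0)=\rho(2\,\mathrm{AUC}-1).$$
Each coordinate of $\hat{\mathbf e}$ is unbiased with variance at most $2/N$. Chebyshev's inequality completes the proof. ∎

## B Four lemmas

Fix a small $\eta>0$. Let $\mathcal E_N$ be the event that $m$ satisfies (6) and that $n_I\ge N\Pr(G\in I)/4$ for every interval with $\Pr(G\in I)\ge N^{-1+\eta}$.

Then $\Pr(\mathcal E_N)\to1$ uniformly. For the second requirement, divide the line into $\lceil8N^{1-\eta}\rceil$ intervals of equal probability. By Chernoff's bound, with probability tending to one all of them contain at least half their expected counts.

The bounds below hold on $\mathcal E_N$ simultaneously for all $\tilde m\in\mathcal C_N(\sigma)$. They therefore do not depend on the selection in Stage II.

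**Lemma A1.** *On $\mathcal E_N$, let $\tilde m\in\mathcal C_N(\sigma)$ and $\Delta=\tilde m-m$. If $\Pr(G\in I)\ge N^{-1+\eta}$, then*
$$\inf_I|\Delta|\le6\Big\{\frac{\log(N+1)}{N\Pr(G\in I)}\Big\}^{1/2}. \tag{A4}$$
*If $\sigma>0$, the following also hold for large $N$.*

*(i) If $G\sim N(0,1)$, then $E\{\Delta(G)^2+\dot\Delta(G)^2\}\le N^{-1+5\eta}$.*

*(ii) If the density of $G$ is bounded away from zero on a fixed interval, then $|\Delta|\le N^{-1/2+\eta}$ on its left half.*

*Proof.* Both functions satisfy (6), so $|\sum_{G_i\in I}\Delta(G_i)|\le\{8n_I\log(N+1)\}^{1/2}$. The continuous function $\Delta$ either vanishes somewhere on $I$ or has constant sign there. This gives (A4).

For $\sigma>0$, each derivative of $\Delta$ is bounded by a constant. On $I_t=[t,t+N^{-\eta}]$, let $p$ be the Taylor polynomial of $\Delta$ at $t$ of degree $n=\lceil2/\eta\rceil$. Then $|\Delta-p|\le CN^{-2}$ on $I_t$.

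By Markov's inequality, $|p|\ge\frac12\sup_{I_t}|p|$ on a subinterval of length $N^{-\eta}/(4n^2)$. Applying (A4) to this subinterval bounds $\sup_{I_t}|p|$ and proves (ii).

In case (i), the subinterval has probability at least $cN^{-\eta}\phi(t)$ whenever $\phi(t)\ge N^{-1+3\eta}$. For such $t$, (A4) and a second use of Markov's inequality give
$$|\Delta(t)|+|\dot\Delta(t)|\le N^{2\eta}\{N\phi(t)\}^{-1/2}.$$
These $t$ form an interval of length $O(\sqrt{\log N})$. Its complement has probability at most $N^{-1+3\eta}$. Integration proves (i). ∎

**Lemma A2.** *Let $\tilde\nu$ be a positive multiple of a law in $\mathcal U_L$, with $\tilde\nu[-C_1,C_1]\ge c_1$. There are $c,C$, depending only on $c_1,C_1,L$, such that $t\ge C$ and $\tilde\nu[t-1,t]\le c$ imply*
$$\tilde\nu[t,\infty)\le Ct\,\tilde\nu[t-1,t].$$
*The same holds for the left tail.*

*Proof.* Let $\bar f$ be log-concave and lie between the density of $\tilde\nu$ and $L$ times that density. Convolution preserves log-concavity, so $\varphi(x)=\int_{x-1}^x\bar f$ is log-concave. There is an $x_0\in[-C_1,C_1+1]$ with $\varphi(x_0)\ge c_2:=c_1/(2C_1+1)$.

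If $t>x_0$ and $\varphi(t)\le c_2/e$, log-concavity gives $\varphi(t+j)\le\varphi(t)e^{-j/(t-x_0)}$. Sum over $j\ge1$ and use $\varphi(t)\le L\tilde\nu[t-1,t]$. ∎

In the next two lemmas, $\kappa,\omega,s_0$ are any positive numbers satisfying
$$\omega^2\ge\kappa^2+\kappa/s_0^2. \tag{A5}$$
We put $\theta=\operatorname{artanh}(\kappa/\omega)$ and let $T(u)$ be either $\Phi(u/s_0)$ or $\Phi(-u/s_0)$.

**Lemma A3.** *The coefficients $\ell_k=\int T(u)e^{-\kappa u^2/2}\psi_k(u)\,du$ satisfy $|\ell_k|\le C(k+1)e^{-\theta k}$. For even $k$,*
$$\int e^{-\kappa u^2/2}\psi_k(u)\,du=c\,e^{-\theta k}\Big\{\binom{k}{k/2}2^{-k}\Big\}^{1/2}=e^{-\theta k+o(k)}.$$

*Proof.* Put $\tau=(\omega-\kappa)/(\omega+\kappa)=e^{-2\theta}$. Gaussian integration in (A1) gives
$$\sum_k\ell_k\frac{z^k}{\sqrt{k!}}=c\,e^{\tau z^2/2}\,\Phi(\pm\beta z),\qquad \beta^2=\frac{2\omega}{(\omega+\kappa)^2s_0^2+\omega+\kappa}.$$
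Condition (A5) is equivalent to $\beta^2\le2\tau$.

Since $\Phi(x)=\frac12+x\int_0^1\phi(xy)\,dy$ and $|\tau-\beta^2y^2|\le\tau$ for $0\le y\le1$, the generating function has modulus at most $C(1+|z|)e^{\tau|z|^2/2}$. Cauchy's estimate on $|z|^2=k/\tau$ and Stirling's formula give the first claim.

With $T$ replaced by 1, the generating function is $ce^{\tau z^2/2}$. Its coefficients give the second claim. ∎

For a finite signed measure $\Lambda$, define
$$d_k(\Lambda)=\int\psi_k(u)e^{\kappa u^2/2}\Lambda(du).$$
By (A3) with $s=\theta$, the integrand is bounded by $Ce^{\theta k}$.

The next lemma is the main step. It assumes a Gaussian tail bound only for the true measure $\nu$. The competing measure $\tilde\nu$ may have exponential tails.

**Lemma A4.** *Let $\nu$ have mass at least $1/M$ and density at most $Me^{-\kappa u^2/2}$. Let $\tilde\nu$ be a positive multiple of a law in $\mathcal U_L$, with mass at most one. Suppose*
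$$|d_k(\tilde\nu-\nu)|\le e^{-\theta(K-k)},\qquad 0\le k\le K.$$
*Then, uniformly as $K\to\infty$,*
$$\Big|\int T\,d(\tilde\nu-\nu)\Big|\le e^{-\theta K+o(K)}.$$

*Proof.* Write $Te^{-\kappa u^2/2}=\sum_{k\le K}\ell_k\psi_k+r$, where $r=\sum_{k>K}\ell_k\psi_k$. By Lemma A3 the series converges uniformly, and
$$\sum_{k\le K}|\ell_kd_k(\tilde\nu-\nu)|\le CK^2e^{-\theta K},\qquad \int|r|e^{\kappa u^2/2}d\nu\le M\|r\|_1\le CK^2e^{-\theta K}.$$
It remains to bound $\int|r|e^{\kappa u^2/2}d\tilde\nu$.

Fix $0<\xi<\min(\theta,1/4)$. Below, $C_0$ denotes constants independent of $\xi$, and $K$ is large depending on $\xi$.

*Step 1: a nonnegative test function.* Let $\chi_j$ be the Hermite functions with parameter $\omega/2$, and set
$$q=\sum_{2j\le K}\chi_j^2.$$
Then $q\ge0$ and $\|q\|_1+\|q\|_2\le CK$. Moreover, $q$ is $e^{-\omega u^2/2}$ times a polynomial of degree at most $K$, so it lies in the span of $\psi_0,\dots,\psi_K$. The hypotheses therefore give
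$$\int qe^{\kappa u^2/2}d\tilde\nu\le M\|q\|_1+\sqrt{K+1}\,\|q\|_2\le CK^2. \tag{A6}$$

*Step 2: a lower bound for $q$.* Define $u_1>0$ by $\frac12\omega u_1^2\operatorname{sech}^2\theta=(1-\xi)K$. For $|u|\le u_1$, let $s(u)\in[\xi,\theta]$ be the smallest $s\ge\xi$ such that $\frac12\omega u^2\operatorname{sech}^2s\le(1-\xi)K$. Put
$$\Gamma(u)=s(u)K-\tfrac12\omega u^2\tanh s(u).$$
By (A2),
$$Q_u(s):=\sum_je^{-2sj}\chi_j(u)^2=\frac{\chi_0(0)^2}{\sqrt{1-e^{-4s}}}\,e^{-\frac12\omega u^2\tanh s}.$$
Give the integer $j$ the probability $e^{-2sj}\chi_j(u)^2/Q_u(s)$, with $s=s(u)$. Differentiating $\log Q_u$ shows that $2j$ has mean $\frac12\omega u^2\operatorname{sech}^2s+O_\xi(1)$ and variance $O_\xi(K)$. By Chebyshev's inequality, $2j$ is within $\xi K/2$ of its mean with probability at least $1/2$.

On this event $2j\le K$. If $s(u)>\xi$, we also have $2j\ge(1-2\xi)K$, so $q(u)\ge\frac12Q_u(s)e^{s(1-2\xi)K}$. If $s(u)=\xi$, then $q(u)\ge\frac12Q_u(s)$. In both cases,
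$$q(u)\ge e^{\Gamma(u)-C_0\xi K},\qquad |u|\le u_1. \tag{A7}$$

*Step 3: the central region.* Apply (A3) with $s=s(u)-\xi/2$, and sum the resulting bounds on $|\ell_k\psi_k(u)|$ over $k>K$. Since $\tanh$ is 1-Lipschitz and $u_1^2\le C_0K$,
$$|r(u)|\le e^{-\theta K+\Gamma(u)+C_0\xi K},\qquad |u|\le u_1.$$
Together with (A6) and (A7), this gives
$$\int_{|u|\le u_1}|r|e^{\kappa u^2/2}d\tilde\nu\le e^{-\theta K+C_0\xi K}.$$

*Step 4: the tails.* For $u_1-1\le|u|\le u_1$ we have $s(u)=\theta+O(K^{-1/2})$. Because $\omega\tanh\theta=\kappa$, it follows that $\Gamma(u)+\kappa u^2/2=\theta K+O(\sqrt K)$. Thus (A6) and (A7) imply
$$\tilde\nu\{u_1-1\le|u|\le u_1\}\le e^{-\theta K+C_0\xi K}.$$
The hypothesis for $k=0$ gives $\int e^{-(\omega-\kappa)u^2/2}d\tilde\nu\ge c$. Since $\tilde\nu$ has mass at most one, $\tilde\nu[-C_1,C_1]\ge c_1$ for some constants $C_1,c_1$. For small $\xi$, Lemma A2 now yields
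$$\tilde\nu\{|u|>u_1\}\le e^{-\theta K+C_0\xi K}.$$
Finally, (A3) with $s=\theta$ shows that for every $u$,
$$|r(u)|e^{\kappa u^2/2}\le1+\sum_{k\le K}|\ell_k\psi_k(u)|e^{\kappa u^2/2}\le CK^2.$$
So the tails also contribute at most $e^{-\theta K+C_0\xi K}$. Letting $\xi\downarrow0$ completes the proof. ∎

## C Proof of Theorem 2

We first show that, on $\mathcal E_N$, all members of $\mathcal C_N(\sigma)$ satisfy
$$|\tilde a-a|+|\tilde b-b|\le N^{-\gamma(\sigma,v)+C\eta}. \tag{A8}$$

*The case $\sigma>0$.* Use the parameters in (8). The kernel $E\{\phi_\sigma(G-u)\phi_\sigma(G-u')\}$ is a bivariate normal density. Multiplying it by $e^{-\kappa(u^2+u'^2)/2}$ gives
$$c\exp\{-A(u+u')^2/4-B(u-u')^2/4\}.$$
Since $A=\omega\tanh\lambda$ and $B=\omega\coth\lambda$, formula (A2) implies that every finite signed measure $\Lambda$ satisfies
$$E\{(\phi_\sigma*\Lambda)(G)^2\}=c\sum_ke^{-2\lambda k}d_k(\Lambda)^2. \tag{A9}$$
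The interchange of sum and integral is justified by (A3) with $s=\theta<\lambda$.

Now $\dot\Delta=\phi_\sigma*(\tilde\nu-\nu)$. By Lemma A1(i) and (A9),
$$|d_k(\tilde\nu-\nu)|\le N^{-1/2+3\eta}e^{\lambda k}$$
for large $N$. Take $K=\lfloor(1/2-4\eta)\lambda^{-1}\log N\rfloor$. Then $|d_k|\le e^{-\lambda(K-k)}\le e^{-\theta(K-k)}$ for $k\le K$.

Take $s_0^2=1+\sigma^2$. Condition (A5) holds because $AB\ge\kappa(\kappa+\sigma^{-2})$. Integrating (5) gives
$$a=Em(G)-\int\Phi(-u/s_0)\,d\nu,\qquad b=Em(G)+\int\Phi(u/s_0)\,d\nu, \tag{A10}$$
and likewise for $\tilde a$ and $\tilde b$. Lemmas A1(i) and A4 bound the differences by $N^{-1/2+3\eta}+e^{-\theta K+o(K)}$. This proves (A8).

*The case $\sigma=0$.* Put $t_N^2=2v(2+v)^{-1}\log N$. The intervals $[t_N-2,t_N-1]$ and $[t_N,t_N+1]$ have probability $N^{-v/(2+v)+o(1)}$. By (A4), each contains a point where $|\Delta|\le\delta_N$, with $\delta_N=N^{-1/(2+v)+o(1)}$. After enlarging the $o(1)$ term, Assumption 1 gives $0\le b-m\le\delta_N$ on both intervals.

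By monotonicity, $|\tilde m-b|\le2\delta_N$ on $[t_N-1,t_N]$. Hence $\tilde\nu[t_N-1,t_N]\le4\delta_N$. The same argument at two fixed points, far enough to the left and right, gives $\tilde\nu[-C_1,C_1]\ge c_1$. Lemma A2 then yields
$$|\tilde b-b|\le|\tilde m(t_N)-b|+\tilde\nu[t_N,\infty)\le Ct_N\delta_N.$$
The left tail is treated in the same way. This proves (A8).

*Passage to the targets.* The laws of $U$ with density at most $Me^{-u^2/(2v)}$ form a weakly compact set, on which $(\mu,\rho)$ is continuous. At each of them, $\pi(G)$ is a nonconstant increasing function of $G$, so $\rho>0$. Also $0<\pi(G)<1$ with positive probability. Hence the population logistic log-likelihood is coercive and $\bar\beta$ exists.

The map $\beta\mapsto E\{\mathbf G\operatorname{expit}(\beta^{\mathsf T}\mathbf G)\}$ is a diffeomorphism onto an open set, because it is a gradient with positive definite derivative. By compactness and $b-a\ge1/M$, the function $\Psi$ is uniformly Lipschitz on a fixed neighborhood of the true arguments. Since $\hat{\mathbf e}-\mathbf e=O_p(N^{-1/2})$, (A8) gives the length bound.

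*The estimator.* If $\sigma=0$, the selected fit belongs to $\mathcal C_N(0)$, and (A8) applies.

If $\sigma>0$, fix $\sigma'\in(0,\sigma)$. On $\mathcal E_N$ we have $\hat\sigma\ge\sigma-1/N\ge\sigma'$ for large $N$, so the selected fit belongs to $\mathcal C_N(\sigma')$. Moving Gaussian variance into $U$ shows that
$$\mathcal P(\sigma,v,M)\subset\mathcal P(\sigma',v+\sigma^2-\sigma'^2,M).$$
Apply (A8) to the larger class. Then take $\sigma'$ close to $\sigma$ and use the continuity of $\gamma$. Since $\eta$ is arbitrary, the theorem follows. ∎

## D Proof of Theorem 3

*Reduction.* Suppose we can find log-concave densities $\tilde f\le2f$, numbers $\delta=\delta_N\downarrow0$ and functions $D=D_N$ such that the resulting risk functions satisfy
$$\tilde\pi=\frac{\pi-D-\delta/2}{1-\delta},\qquad NE\{D(G)^2\}\to0,\qquad E\{D(G)^2\}=o(\delta^2). \tag{A11}$$
Define $P_N$ by $\tilde f$ and
$$\tilde F_0=F_0+\tfrac\delta2(F_1-F_0),\qquad \tilde F_1=F_1-\tfrac\delta2(F_1-F_0).$$
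These are probability laws, and $\tilde b-\tilde a=(1-\delta)(b-a)>0$. Hence $P_N\in\mathcal P(\sigma)$.

Under $P_N$, the law of $X$ given $G$ is $F_0+(\pi-D)(G)\,(F_1-F_0)$. By convexity of $1/x$, the $\chi^2$ divergence of one observation from $P$ is at most
$$\max\{\chi^2(F_0\|F_1),\chi^2(F_1\|F_0)\}\,E\{D(G)^2\}=o(1/N).$$
The total variation distance between the samples therefore tends to zero.

Next we compare the targets. The TPR and FPR each change by $\delta/2$ times their difference. The quantity $\mathrm{AUC}-1/2$ is multiplied by $1-\delta$. By (A11),
$$E\{\mathbf G(\tilde\pi-\pi)(G)\}=\delta\,E[\mathbf G\{\pi(G)-1/2\}]+o(\delta).$$
So the prevalence changes by $\delta(\mu-1/2)+o(\delta)$.

For the slope, let $p=\operatorname{expit}(\bar\beta^{\mathsf T}\mathbf G)$. Since $E(\mathbf Gp)=E\{\mathbf G\pi(G)\}$, the change in $\bar\beta$ is
$$\delta\,[E\{p(1-p)\mathbf G\mathbf G^{\mathsf T}\}]^{-1}E\{\mathbf G(p-1/2)\}+o(\delta).$$
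The vector multiplying $\delta$ is the weighted least squares coefficient of
$$\frac{p-1/2}{p(1-p)}=\sinh(\bar\beta^{\mathsf T}\mathbf G)$$
on $\mathbf G$, with weights $p(1-p)$. We have $\bar\beta_1>0$ because $\rho>0$. The response is thus strictly increasing in $G$, and its slope is positive. In all cases, $|\vartheta(P_N)-\vartheta(P)|\ge c\delta$ for large $N$.

*Construction for $\sigma>0$.* Fix $v'<v$ and use the parameters (8) with $v'$ in place of $v$. For even $k$, put
$$w_k=\psi_ke^{-\kappa u^2/2},\qquad \delta=k^{-2}\int w_k,\qquad \tilde f=\frac{f-k^{-2}w_k}{1-\delta}. \tag{A12}$$
Lemma A3 gives $\delta=e^{-\theta k+o(k)}>0$.

Let $\zeta=w_k/f$. Part 1 of Assumption 2, $v'<v$, and the derivative bounds for $\psi_k$ give
$$|\zeta|+|\zeta'|+|\zeta''|\le Cke^{-cu^2}.$$
For large $k$ it follows that $0<\tilde f\le2f$ and
$$-(\log\tilde f)''\ge V''-Ck^{-1}e^{-cu^2}\ge0.$$
So $\tilde f$ is a log-concave density.

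The identity in (A11) holds with
$$D(t)=k^{-2}\int\Big\{\Phi\Big(\frac{t-u}\sigma\Big)-\frac12\Big\}w_k(u)\,du.$$
This function is odd, so $ED(G)=0$. By orthonormality, $d_j(w_k\,du)=I(j=k)$. The Gaussian Poincaré inequality and (A9) give
$$E\{D(G)^2\}\le E\{\dot D(G)^2\}=ck^{-4}e^{-2\lambda k}.$$
Choose the smallest even $k$ with $e^{-2\lambda k}\le1/N$. Then $\delta=N^{-\gamma(\sigma,v')+o(1)}$, and (A11) holds because $\gamma<1/2$. Finally, take $v'$ close to $v$.

*Construction for $\sigma=0$.* Choose $t_-<t_+$ with $\pi(t_-)=1-\pi(t_+)=\delta/2$. Let $\tilde f$ be $f$ restricted to $[t_-,t_+]$ and renormalized. It is log-concave. The identity in (A11) holds with
$$|D(t)|\le\delta\, I(t\notin[t_-,t_+]).$$
Part 1 of Assumption 2 gives $\delta\ge\exp[-\{1+o(1)\}t_\pm^2/(2v)]$. Therefore $\Pr(G\notin[t_-,t_+])\le\delta^{v-o(1)}$ and $E\{D(G)^2\}\le\delta^{2+v-o(1)}$. The choice $\delta=N^{-1/(2+v)-\eta/2}$ satisfies (A11).

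*Conclusion.* An honest interval contains both $\vartheta(P)$ and $\vartheta(P_N)$ with $P$-probability at least $1-2\varepsilon-o(1)$. An estimator that is within half their distance of the truth yields a test between the two laws. The two error probabilities of any such test sum to at least $1-o(1)$. ∎

## E Proof of Theorem 4

Let $\sigma>0$, and take $\kappa=1/v$, $\omega=\kappa+\sigma^{-2}$ and $s_0=\sigma$. Then (A5) holds and $\theta=\theta_0$. Completing the square in (A1) gives
$$\sum_kd_k(\Lambda)\frac{z^k}{\sqrt{k!}}=c\,e^{(\omega\sigma^2-1/2)z^2}\,(\phi_\sigma*\Lambda)(\sigma^2\sqrt{2\omega}\,z). \tag{A13}$$

*Upper bound.* The function $\Delta$ is entire, with $|\dot\Delta(z)|\le Ce^{|z|^2/(2\sigma^2)}$. By Cauchy's estimate, on any fixed disc its Taylor polynomial of degree $n$ has error at most $(C/n)^{n/2}$.

Take $n=\lceil2\log N/\log\log N\rceil$. This error is then $N^{-1+o(1)}$, while $C^n=N^{o(1)}$. Lemma A1(ii) and Bernstein's lemma imply $|\Delta|\le N^{-1/2+2\eta}$ on every fixed disc, for large $N$. Applying Cauchy's estimate to $\Delta$ and then to (A13) gives
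$$|d_k(\tilde\nu-\nu)|\le CN^{-1/2+2\eta}\sqrt{k!}.$$
With $K=\lfloor(1-6\eta)\log N/\log\log N\rfloor$, this is at most $e^{-\theta_0K}$ for all $k\le K$.

The identities (A10) hold with $Em(G)$ replaced by $m(0)$ and $s_0=\sigma$. Lemma A4 therefore gives
$$|\tilde a-a|+|\tilde b-b|\le e^{-\theta_0K+o(K)}.$$
The arguments for the targets and the estimator in Appendix C apply unchanged.

*Lower bound.* Use (A12) with $\kappa=1/v'$, where $v'<v$, and $\omega=\kappa+\sigma^{-2}$. For $\Lambda=w_k\,du$, the left side of (A13) is $z^k/\sqrt{k!}$. Since $D(0)=0$, we obtain $|D|\le C^k/\sqrt{k!}$ on the support of $G$.

Choose even $k\sim(1+\eta)\log N/\log\log N$. Then $E\{D(G)^2\}\le N^{-1-\eta+o(1)}$ and $\delta=e^{-\theta k+o(k)}$, so (A11) holds. Since $\theta\to\theta_0$ as $v'\uparrow v$, and $\eta$ is arbitrary, the lower bound follows.

*The case $\sigma=0$.* Use the truncation in Appendix D with a fixed $\delta$ so small that $[t_-,t_+]$ contains the support of $G$. Then $D(G)=0$ almost surely. The two models have the same observed law and, for small $\delta$, different targets. ∎

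## F Proofs of the corollaries

**Corollary 1.** For (a), a normal environment with variance $v$ satisfies Assumption 1 with any larger variance parameter. It satisfies part 1 of Assumption 2 with $v$ itself. Apply Theorems 1–3 and the continuity of $\gamma$.

For (b), take $U\sim N(0,v)$ in Theorem 3. Since $f_N\le2f$ and $\tilde b-\tilde a\to b-a$, both laws belong to $\mathcal P(\sigma,v,M)$ for large $M$ and $N$. Theorem 2 gives the upper bound.

For (c), Theorem 3 applies with every $v$, and $\gamma(\sigma,v)\to0$ as $v\to\infty$.

For (d), let $s^2$ be the variance of $U-\sigma Z$. For every small $v'>0$, the law belongs to $\mathcal P(\sqrt{s^2-v'},2v',M)$ for some $M$. As $v'\to0$, both $\theta$ and $\lambda$ equal $\frac12\log(1/v')+O(1)$. Hence $\gamma\to1/2$, and Theorem 2 applies. ∎

**Corollary 2.** We have $E(S\mathbf W)=E(SG)\mathbf w$, with $E(SG)\ge c$. The sample mean of $S_i\mathbf W_i$ has mean squared error $O(d/N)$. Therefore $r_N=\hat{\mathbf w}^{\mathsf T}\mathbf w\to1$ in probability, uniformly.

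Condition on the first half of the sample and on $r_N>0$. The learned score $G'=\hat{\mathbf w}^{\mathsf T}\mathbf W$ is standard normal and satisfies (1). Moreover,
$$G=r_NG'+(1-r_N^2)^{1/2}Z',$$
with $Z'$ standard normal and independent of $G'$. So (3) holds for $G'$ with environment $U/r_N$ and Gaussian variance $(\sigma^2+1-r_N^2)/r_N^2\ge\sigma^2$.

Move the excess over $\sigma^2$ into the environment. For any fixed $v'>v$, the resulting law belongs to $\mathcal P(\sigma,v',M)$ with probability tending to one. Theorems 1 and 2 then apply. The proof of Theorem 3 is unchanged when $P$ and $P_N$ share the same $\mathbf w$. ∎
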